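\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{Personalized Assortments with Balanced Market Share:\\A Correlation-Gap Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced market share (BMS) requires each product that sells at all to sell at least $\alpha$ times as much as the best seller. For one multinomial-logit (MNL) customer segment and a cardinality limit on each display, revenue maximization under BMS has an FPTAS. We study the problem with arbitrarily many observable segments, each with its own choice model and its own downward-closed rule for feasible displays. Balance is imposed on total sales. First, we prove a dichotomy for MNL segments. Take any class of rules that is closed under deleting products and under splitting a product into mutually exclusive variants. Unless $\mathrm{NP}=\mathrm{RP}$, a constant-factor approximation exists if and only if maximum-weight feasible sets can be approximated within a constant and the class has bounded correlation gap. Second, for regular choice models with exact assortment oracles whose sales regions have correlation gap at most $\gamma$, we give a randomized $(\gamma+O(\log\gamma))$-approximation that satisfies every constraint exactly. Its ratio is at most $5.4$ when each segment is either MNL with a matroid rule or an unconstrained Markov chain model. These ratios do not depend on $\alpha$ or on the numbers of products and segments. Third, the leading term $\gamma$ is optimal: for arbitrary rules with at most $K$ products per display, every factor below $K$ is NP-hard, while $K+O(\log K)$ is achievable. Every factor below $e/(e-1)$ is NP-hard already for the plain cardinality limit $K=1$.
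\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that knows something about its customers can show different products to different people. Let $N=[n]$ be the products, and let $r_i>0$ be the revenue of product $i$. A customer belongs to segment $j\in[m]$ with probability $\theta_j$. The seller observes the segment and draws a display $S$ from a distribution $q^j$, after which the customer buys $i\in S$ with probability $\phi^j_i(S)$. In the multinomial-logit (MNL) model,
\[
 \phi^j_i(S)=\frac{v_{ij}}{1+\sum_{k\in S}v_{kj}},
\]
where $v_{ij}\ge0$, and weight zero means that the segment ignores the product. The total sales and the revenue of the policy are
\[
 x_i=\sum_j\theta_j\sum_Sq^j_S\,\phi^j_i(S),\qquad r\cdot x=\sum_ir_ix_i .
\]

El Housni, Feng, and Topaloglu~\cite{EFT} proposed \emph{balanced market share} (BMS) as a guard against both dominant products and a long tail of slow sellers. Given $\alpha\in(0,1]$, it requires
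\[
 x_i=0\quad\text{or}\quad x_i\ge\alpha\max_kx_k\qquad(i\in N).\tag{BMS}
\]
They solve the problem exactly for one MNL segment with unrestricted displays. Deng, Li, and Liu~\cite{DLL} add a cardinality limit to each display, prove NP-hardness, and give a fully polynomial-time approximation scheme (FPTAS). They ask what happens beyond the uniform matroid.

We take up this question with any number of segments. Segment $j$ comes with a \emph{display rule} $\F_j$, a downward-closed family of subsets of $N$, and $q^j$ must be supported on $\F_j$. We call the resulting problem \emph{personalized BMS}. Without (BMS), it splits into $m$ ordinary assortment problems. With it, the seller must choose one set of active products, and each of them may collect its required sales from many segments. We ask for which rules this coupling costs only a constant factor in approximability.

The answer is expressed through one parameter. Let $Q\subseteq\mathbb R_+^n$ be a down-closed polytope, and put
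\[
 c_i=\max_{x\in Q}x_i,\qquad f_\mu(R)=\max\{\mu\cdot x:x\in Q,\ \supp x\subseteq R\}.
\]
Write $R(y)$ for the random set that contains each $i$ independently with probability $y_i$. The \emph{correlation gap} $\gamma(Q)$ is the least $\gamma\ge1$ such that
\begin{equation}\label{eq:gap}
 \E f_\mu\bigl(R(x/c)\bigr)\ge\frac{\mu\cdot x}{\gamma}\qquad(x\in Q,\ \mu\in\mathbb R_+^n),
\end{equation}
where division is coordinatewise and $0/0=0$. The gap $\gamma(\F)$ of a rule is the gap of $P(\F)=\conv\{\one_S:S\in\F\}$. This is the usual correlation gap of a set system~\cite{ADSY,CVZ,Yan}. The gap of a segment is the gap of the region of sales vectors attainable in that segment.

A class of rules is \emph{closed under variants} if it is closed under deleting products and under replacing a product by several copies, at most one of which may be displayed. Section~\ref{sec:model} gives the formal definition. Our main theorem classifies all such classes.

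\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix a rational $\alpha\in(0,1]$ and a class $\cC$ of display rules that is closed under variants. Personalized BMS with arbitrarily many MNL segments and rules from $\cC$ has a randomized polynomial-time constant-factor approximation if and only if
\begin{enumerate}[label=(\roman*),nosep]
\item the maximum-weight feasible set problem for $\cC$ has such an approximation, and
\item $\sup_{\F\in\cC}\gamma(\F)<\infty$.
\end{enumerate}
If (ii) fails, every constant factor is NP-hard, even when all revenues equal one.
\end{theorem}

The ``if'' direction needs neither the closure property nor the complexity assumption. By~\cite{CVZ}, it covers matroids, matchings, and intersections of a fixed number of matroid and capacity constraints. On the other side lies the rule that products are grouped into collections and each display comes from a single collection. These rules have unbounded gap, and they are stable-set systems of perfect graphs. Perfect conflict graphs therefore admit no constant factor, although their maximum-weight stable sets can be found in polynomial time~\cite{GLS}.

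The algorithm behind the dichotomy is not specific to MNL. It applies to \emph{regular} choice models, in which removing a product never lowers the purchase probability of another.

\begin{theorem}[Exact-feasibility approximation]\label{thm:alg}
Suppose that every segment is regular, has correlation gap at most a given rational $\gamma$, and has a $\beta$-approximate oracle for its ordinary assortment problem. Let $\rho_0(\gamma)$ be the solution $\rho\ge1$ of $\rho=\gamma(1+\ln\rho)$. For every rational $\varepsilon>0$, a randomized algorithm, polynomial in the input length and $1/\varepsilon$, approximates personalized BMS within the factor
\[
 (1+\varepsilon)\,\beta^2\min\{\rho_0(\gamma),\ \gamma+5\ln\gamma+6\}.
\]
Its policy always satisfies (BMS) and all display rules exactly, and uses at most $n+m$ segment--display pairs.
\end{theorem}

\begin{corollary}\label{cor:standard}
If each segment is either an MNL model with a matroid rule or a Markov chain model with unrestricted displays, then personalized BMS has a randomized $5.4$-approximation.
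\end{corollary}

The dependence on $\gamma$ is optimal up to lower-order terms, and the FPTAS of~\cite{DLL} does not extend to many segments unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Approximation thresholds]\label{thm:hard}
Fix a rational $\alpha\in(0,1]$, and let the number of segments be part of the input.
\begin{enumerate}[label=(\alph*),nosep]
\item Fix $K\ge2$, and allow arbitrary rules whose displays have at most $K$ products. Regular segments then have gap at most $K+1$, and the factor $K+O(\log K)$ is achievable. Every factor below $K$ is NP-hard, even for MNL segments and unit revenues.
\item For MNL segments with the plain cardinality limit $K=1$, every factor below $e/(e-1)$ is NP-hard.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:alg} starts from a linear program with a fractional activation $y_i$ for each product. If products are activated independently, a bounded gap preserves a $1/\gamma$ share of each product's sales on average over the active set. An average is not enough: (BMS) must hold for the one active set that is chosen, and mixtures of balanced policies are usually unbalanced. We therefore \emph{oversample}. We activate product $i$ with probability $sy_i$ and offer each customer a fresh $1/s$ fraction of the active set. All sales targets fall by the same factor $s$, which (BMS) ignores, while the relative variance of every product's sales falls by a factor of at least $s$. Products with $y_i\ge1/s$ cannot be oversampled, but they span few scales and add only $1+\ln s$ to the ratio.

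The same freedom is the obstacle to proving hardness. A reduction in the style of Feige~\cite{Feige} can make every small active set behave like an independent sample. However, nothing limits the size of the active set, and the seller can escape by activating more products at a lower sales level. We show that this escape works only in a bounded window of levels. An unbounded gap supplies arbitrarily many markets with disjoint windows, and (BMS) forces one level on all of them. The seller can then escape in only one market, where the MNL denominator caps the gain.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:sales} bounds the correlation gaps of sales regions. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} proves the lower bounds and completes the dichotomy, and Section~\ref{sec:conclusion} concludes. Two auxiliary proofs are in the appendix.

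\section{Related work}\label{sec:related}

The closest papers are~\cite{EFT} and~\cite{DLL}, both for a single MNL model. The first also gives an approximation-preserving reduction for constraints on the set of active products, which differ from constraints on each display. From the second we use the denominator tilt and the geometric search for the balance band. We know of no earlier constant-factor guarantee for BMS with arbitrarily many segments. Other fairness requirements for assortments include pairwise outcome constraints~\cite{CGS} and absolute market-share thresholds for product classes~\cite{ZRT}. Guaranteed-delivery advertising has a similar all-or-nothing structure, for which bicriteria guarantees are known~\cite{FIMN}.

The correlation gap is due to Agrawal, Ding, Saberi, and Ye~\cite{ADSY}. Yan~\cite{Yan} applied it to weighted rank functions, and Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ} showed that it is dual to contention resolution. Lemma~\ref{lem:scheme} is their duality, applied to sales regions. El Housni and Hennebelle~\cite{EH} prove a tight factor-two bound for MNL revenue under random availability and a cardinality limit. They credit the unconstrained case to Ahmadnejadsaein and El Housni, and their policy is related to the MNL prophet inequality of~\cite{GHPZ}. Proposition~\ref{prop:gaps} obtains the same constant for matroids and for Markov chains. One application in~\cite{EH} is the choice of a catalog of limited size that is later customized to each segment~\cite{ET,Udwani}. That problem places no requirement on individual products, so a guarantee on average suffices there.

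Our variance bound is the standard contraction property of the noise operator~\cite{ODonnell}. Our basic reduction adapts Feige's construction for maximum coverage~\cite{Feige}, with an arbitrary display rule in place of his partition system. Hardness from many separated scales also appears in unique coverage~\cite{DFHS}. What is new here is the use of oversampling to turn contention resolution into exact balance, and the converse construction, which turns any unbounded gap into inapproximability without a budget on the number of active products.

\section{Model and optimization problem}\label{sec:model}

A display rule is a nonempty downward-closed family $\F\subseteq2^N$. A choice model assigns to each display $S$ a vector $\phi(S)\in\mathbb R_+^n$ that is supported on $S$ and has sum at most one. It is regular if $\phi_i(S)\ge\phi_i(S')$ whenever $i\in S\subseteq S'$. MNL, Markov chain, and all other random utility models are regular~\cite{BJ}. We assume regularity throughout.

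The \emph{sales region} of segment $j$, and that of the whole market, are
\[
 Q_j=\theta_j\conv\{\phi^j(S):S\in\F_j\},\qquad Q=Q_1+\dots+Q_m .
\]
By regularity, $c_{ij}:=\max_{x\in Q_j}x_i$ equals $\theta_j\phi^j_i(\{i\})$ if $\{i\}\in\F_j$, and zero otherwise. A vector is \emph{balanced} if it satisfies (BMS), and a product is \emph{active} if its sales are positive. The problem is to find a policy attaining
\[
 \OPT=\max\{r\cdot x:x\in Q\text{ is balanced}\}.
\]

All data are rational. Membership in $\F_j$ and the vector $\phi^j(S)$ can be computed in polynomial time. A \emph{$\beta$-approximate oracle} receives $\mu\in\mathbb Q^n_+$ and returns $S\in\F_j$ with $\beta\,\mu\cdot\phi^j(S)\ge\max_{S'\in\F_j}\mu\cdot\phi^j(S')$. A randomized $\rho$-approximation always returns a feasible solution, whose expected value is at least $1/\rho$ times the optimum. A policy is output as a list of displays and probabilities.

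For a rule $\F$ on a ground set $E$ and a map $\psi:N\to E$, define
\[
 \F^\psi=\{S\subseteq N:\ \psi\text{ is injective on }S\text{ and }\psi(S)\in\F\}.
\]
Products with the same image are mutually exclusive variants, and elements outside the image are deleted. A class $\cC$ of encoded rules is \emph{closed under variants} if, for each fixed $\F\in\cC$, every $\F^\psi$ belongs to $\cC$ and can be encoded in polynomial time from $\psi$. Examples are matroids, matchings in multigraphs, stable sets of perfect graphs, and rules with displays of size at most $K$.

We write $R+i$ and $R-i$ for $R\cup\{i\}$ and $R\setminus\{i\}$, and $w(S)$ for $\sum_{i\in S}w_i$.

\section{Sales regions and their correlation gaps}\label{sec:sales}

We first record two general properties of sales regions. We then bound the gap for the models named in the introduction.

\subsection{Reducing sales and resolving contention}

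\begin{lemma}[Exact reduction of sales]\label{lem:down}
Each $Q_j$ is down-closed, and so is $Q$. Given a policy with sales $x$ and a rational vector $0\le x'\le x$, one can compute in polynomial time a policy with sales exactly $x'$ that uses at most $n+m$ segment--display pairs.
\end{lemma}

\begin{proof}
Consider one display $S$ of the policy, in a segment with choice model $\phi$. Set the targets $a_i=\phi_i(S)x'_i/x_i$. Over a unit interval of time, always display the products whose accumulated expected sales are still below their targets. These displays are nested subsets of $S$. By regularity, product $i$ sells at rate at least $\phi_i(S)\ge a_i$ until it is removed, so every target is met exactly by time one. The durations solve a triangular rational system. Together with the empty display, they form a distribution with sales $a$.

Replacing every display in this way gives total sales $x'$. A basic solution of the $n$ sales equations and the $m$ normalization equations has at most $n+m$ positive entries.
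\end{proof}

\begin{lemma}[Contention resolution]\label{lem:scheme}
Suppose $\gamma(Q_j)\le\gamma$ for all $j$. Let $y\in[0,1]^n$ and $x^j\in Q_j$ satisfy $x^j_i\le c_{ij}y_i$, and put $x=\sum_jx^j$. There is a map $\xi:2^N\to Q$ with
\[
 \E\,\xi(R(y))=\frac x\gamma,\qquad \xi_i(R)\le\frac{x_i}{y_i}\,\one[i\in R].
\]
\end{lemma}

\begin{proof}
Fix $j$, and consider all maps $\zeta:2^N\to Q_j$ with $\supp\zeta(R)\subseteq R$. Let $R'$ contain each $i$ independently with probability $x^j_i/c_{ij}$. The vectors $\E\,\zeta(R')$ form a compact, convex, down-closed set. Its support function at $\mu\ge0$ is $\E f_\mu(R')\ge\mu\cdot x^j/\gamma$. By separation, some $\zeta$ satisfies $\E\,\zeta(R')=x^j/\gamma$.

Generate $R'$ from $R=R(y)$ by keeping each $i\in R$ independently with probability $x^j_i/(c_{ij}y_i)$, and define $\xi^j(R)=\E[\zeta(R')\mid R]\in Q_j$. Since $\zeta_i\le c_{ij}$, we have $\xi^j_i(R)\le(x^j_i/y_i)\one[i\in R]$. Take $\xi=\sum_j\xi^j$.
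\end{proof}

\subsection{Gaps of standard segments}

\begin{proposition}[Gap bounds]\label{prop:gaps}
The correlation gap of a segment with rule $\F$ is at most
\begin{enumerate}[label=(\alph*),nosep]
\item $K+1$, if all sets in $\F$ have size at most $K$;
\item $2\gamma(\F)$, if the choice model is MNL;
\item $2$, if the choice model is MNL and $\F$ is a matroid;
\item $2$, if the choice model is a Markov chain and $\F=2^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Drop the segment index, take $\theta=1$, and delete the products with $c_i=0$. Fix $\mu\ge0$ and $x=\sum_Sq_S\phi(S)$. Put $y=x/c$ and $R=R(y)$. By regularity, $f_\mu(R)$ is the best revenue, at prices $\mu$, of a feasible display inside $R$. Also $y_i\le\sum_{S\ni i}q_S$, so $y\in P(\F)$. Part (d) is proved in Appendix~\ref{app:markov}.

(a) Display one uniformly random member of $R$. Since $\sum_iy_i\le K$, Jensen's inequality shows that $i$ is sold with probability
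\[
 c_iy_i\,\E\frac1{1+|R-i|}\ge\frac{x_i}{K+1}.
\]

For (b) and (c), we have $c_i=v_i/(1+v_i)$. Define
\[
 w_i(t)=v_i(\mu_i-t)^+,\qquad g(t,R)=\max_{S\subseteq R,\,S\in\F}\ \sum_{i\in S}w_i(t).
\]
A display $S$ earns at least $t$ exactly when $\sum_{i\in S}v_i(\mu_i-t)\ge t$. Hence $f_\mu(R)$ is the unique solution $t$ of $g(t,R)=t$. Abbreviate $f=f_\mu(R)$ and $f_i=f_\mu(R-i)\le f$, and let
\[
 \Delta_i(t)=g(t,R+i)-g(t,R-i).
\]
For $i\in R$, the inequality $g(f,R-i)\le g(f_i,R-i)=f_i$ gives
\begin{equation}\label{eq:loo}
 f-f_i\le\Delta_i(f)\le w_i(f).
\end{equation}

(b) For $i\in R$, \eqref{eq:loo} yields $w_i(f_i)\le w_i(f)+v_i(f-f_i)\le(1+v_i)w_i(f)$. Thus $w_i(f)\ge c_i(\mu_i-f_i)$. The separation argument of Lemma~\ref{lem:scheme}, applied to $P(\F)$, gives $\zeta(R)\in P(\F)$ supported on $R$ with $\E\,\zeta(R)=y/\gamma(\F)$. Therefore
\[
 f=g(f,R)\ge\sum_i\zeta_i(R)w_i(f)\ge\sum_i\zeta_i(R)c_i\mu_i-\sum_{i\in R}c_if_i .
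\]
The variable $f_i$ is independent of the event $i\in R$, and $\sum_ix_i\le1$. Taking expectations gives $\E f\ge\mu\cdot x/\gamma(\F)-\E f$.

(c) For a matroid, $g(t,\cdot)$ is a weighted rank function, so it is monotone and submodular~\cite{Schrijver}. By the greedy algorithm, $\Delta_i(t)=(w_i(t)-h_i(t))^+$, where $h_i(t)$ is the largest $h$ such that $\{k\in R-i:w_k(t)\ge h\}$ spans $i$, or zero if there is none. The function $h_i$ is nonincreasing in $t$. With \eqref{eq:loo}, this gives, for $i\in R$,
\[
 \Delta_i(f_i)\le\Delta_i(f)+v_i(f-f_i)\le(1+v_i)\Delta_i(f).
\]
Submodularity gives $\sum_{i\in R}\Delta_i(f)\le g(f,R)=f$. Since $\Delta_i(f_i)$ depends only on $R-i$,
\begin{equation}\label{eq:matroid}
 \E f\ge\sum_i\frac{y_i}{1+v_i}\,\E\Delta_i(f_i)=\sum_i\frac{x_i}{v_i}\,\E\Delta_i(f_i).
\end{equation}
Next, $\Delta_i(f_i)\ge g(f,R+i)-g(f,R)$: equality holds if $i\notin R$, and the right side vanishes otherwise. For every $S\in\F$, submodularity therefore gives
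\[
 \sum_{i\in S}\Delta_i(f_i)\ge g(f,R\cup S)-f\ge\sum_{i\in S}v_i(\mu_i-f)-f .
\]
We now use the denominator tilt of~\cite{DLL}. Multiply this inequality by $q_S/(1+v(S))$ and sum over $S$. The result is $\sum_i(x_i/v_i)\Delta_i(f_i)\ge\mu\cdot x-f$. By \eqref{eq:matroid}, $2\E f\ge\mu\cdot x$.
\end{proof}

\section{An exact-feasibility approximation algorithm}\label{sec:alg}

We first relax the choice of active products for a fixed balance band. We then analyze two roundings, one for each bound in Theorem~\ref{thm:alg}.

\subsection{A relaxation for each balance band}

For $\tau>0$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
 \max\quad&r\cdot x\\
 \text{s.t.}\quad&x=\textstyle\sum_jx^j,\quad x^j\in Q_j&&(j\in[m]),\\
 &x^j_i\le c_{ij}y_i&&(i\in N,\ j\in[m]),\\
 &\tau y_i\le x_i\le\tau y_i/\alpha,\quad 0\le y_i\le1&&(i\in N).
\end{aligned}
\end{equation}
For a vector of caps $\bar u\ge0$, we also use
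\begin{equation}\label{eq:cap}
 \max\{r\cdot u:u\in Q,\ u\le\bar u\}.
\end{equation}
The next lemma is a standard use of approximate separation. Appendix~\ref{app:ellipsoid} gives the proof.

\begin{lemma}[Solving the programs]\label{lem:solve}
With $\beta$-approximate oracles, one can compute in polynomial time
\begin{enumerate}[label=(\alph*),nosep]
\item a feasible solution of \eqref{eq:lp} with at least $1/\beta$ of the optimal value, and a policy with sales $x$;
\item a vector $0\le u\le\bar u$ with $r\cdot u$ at least the optimum of \eqref{eq:cap}, and a policy with sales $u/\beta$.
\end{enumerate}
\end{lemma}

Assume that some $c_{ij}$ is positive, since otherwise $\OPT=0$. Put
\[
 \tau_0=\frac{\alpha\max_ir_i\sum_jc_{ij}}{\sum_ir_i},\qquad
 \mathcal T=\{\tau_0(1+\varepsilon)^h:h\in\mathbb Z_{\ge0}\}\cap(0,1].
\]

\begin{lemma}[Locating the band]\label{lem:grid}
For some $\tau\in\mathcal T$, the optimum of \eqref{eq:lp} is at least $\OPT/(1+\varepsilon)$.
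\end{lemma}

\begin{proof}
Let $x^\star$ be optimal and $\tau^\star=\alpha\max_ix^\star_i\le1$. Selling a single product is balanced, so
\[
 \max_ir_i\sum_jc_{ij}\le\OPT\le\frac{\tau^\star}\alpha\sum_ir_i .
\]
Thus $\tau^\star\ge\tau_0$. Take the largest grid point $\tau\le\tau^\star$. Scale the sales of every segment by $\tau/\tau^\star$, and let $y$ be the indicator vector of $\supp x^\star$. This solution is feasible for \eqref{eq:lp}.
\end{proof}

Fix a feasible solution of \eqref{eq:lp} with value $V=r\cdot x>0$. Put $b_i=x_i/y_i$ if $y_i>0$, and $b_i=\tau$ otherwise. Then every $b_i$ lies in $[\tau,\tau/\alpha]$. For $u\ge0$ and $t>0$, define the \emph{truncation} $u^{[t]}$ and the best truncated revenue $B(u)$ by
\[
 u^{[t]}_i=tb_i\,\one[u_i\ge tb_i],\qquad B(u)=\max_{t>0}\ r\cdot u^{[t]} .
\]
Every truncation is balanced and is at most $u$. To compute $B(u)$, it suffices to try the ratios $t=u_i/b_i$.

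\subsection{Sampling and oversampling}

\begin{lemma}[Plain sampling]\label{lem:plain}
Let $A=R(y)$, and let $u$ be given by Lemma~\ref{lem:solve}(b) for the caps $\bar u_i=b_i\one[i\in A]$. Then $V\le\rho_0(\gamma)\,\E B(u)$.
\end{lemma}

\begin{proof}
The vector $\xi(A)$ of Lemma~\ref{lem:scheme} is feasible for \eqref{eq:cap}, so $\E[r\cdot u]\ge V/\gamma$. Let $\bar B=\E B(u)$. Since $\E\sum_{i\in A}r_ib_i=V$, we have $0<\bar B\le V$ and
\[
 \frac V\gamma\le\E[r\cdot u]=\int_0^1\E\sum_ir_ib_i\one[u_i\ge tb_i]\,dt
 \le\int_0^1\min\Bigl\{V,\frac{\bar B}t\Bigr\}dt=\bar B\Bigl(1+\ln\frac V{\bar B}\Bigr).
\]
The function $\rho/(1+\ln\rho)$ is increasing on $[1,\infty)$. Hence $V/\bar B\le\rho_0(\gamma)$.
\end{proof}

This bound grows like $\gamma\ln\gamma$, because the ratios $u_i/b_i$ may be spread over many scales. Oversampling concentrates them.

\begin{lemma}[Variance contraction]\label{lem:noise}
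Let $s>1$ and $y\in[0,1/s]^n$. Let $A=R(sy)$, and let $R$ keep each member of $A$ independently with probability $1/s$. For every function $W:2^N\to\mathbb R$,
\[
 \Var\bigl(\E[W(R)\mid A]\bigr)\le\frac{\Var W(R)}s .
\]
\end{lemma}

\begin{proof}
Ignore coordinates with $y_k=0$. Put $\chi_k=(\one[k\in R]-y_k)/\sqrt{y_k(1-y_k)}$, and expand $W=\sum_T\widehat W_T\prod_{k\in T}\chi_k$. Then $\Var W=\sum_{T\ne\emptyset}\widehat W_T^2$. The variables $\bar\chi_k=\E[\chi_k\mid A]$ are independent, with mean zero and variance
\[
 \frac{1-sy_k}{s(1-y_k)}\le\frac1s .
\]
The $\chi_k$ are independent given $A$, so $\E[W\mid A]=\sum_T\widehat W_T\prod_{k\in T}\bar\chi_k$. Its variance is at most $\sum_{T\ne\emptyset}s^{-|T|}\widehat W_T^2$.
\end{proof}

Set $s=4\gamma^5$ and $y^-_i=y_i\one[y_i<1/s]$.

\begin{lemma}[Oversampling]\label{lem:over}
Let $A=R(sy^-)$, and let $u'$ be given by Lemma~\ref{lem:solve}(b) for the caps $\bar u_i=b_i\one[i\in A]/(s\gamma)$. Then
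\[
 V\le(1+\ln s)\,B(x)+(\gamma+3)\,\E B(u').
\]
\end{lemma}

\begin{proof}
Write $V=V^++V^-$, where $V^-=\sum_ir_ib_iy^-_i$. Since $x_i/b_i=y_i$,
\[
 V^+=\int_0^1\sum_ir_ib_i\one\bigl[y_i\ge\max\{t,1/s\}\bigr]dt\le\int_0^1\frac{B(x)}{\max\{t,1/s\}}\,dt=(1+\ln s)B(x).
\]

To bound $V^-$, set to zero all coordinates of $y$ and of the $x^j$ with $y_i\ge1/s$, and take $\xi$ from Lemma~\ref{lem:scheme}. Let $R$ keep each member of $A$ independently with probability $1/s$, so that $R$ is distributed as $R(y^-)$. By convexity, $Z=\E[\xi(R)\mid A]$ belongs to $Q$.

Fix $i$ with $y_i^->0$. The variable $W_i=\xi_i(R+i)/b_i$ lies in $[0,1]$ and has mean $1/\gamma$, so its variance is at most $1/\gamma$. Its conditional mean $\bar W_i=\E[W_i\mid A]$ depends only on $A-i$, and $Z_i=b_i\bar W_i/s$ whenever $i\in A$. Put $\delta=1/(2\gamma)$. By Lemma~\ref{lem:noise},
\[
 \E(1-\gamma\bar W_i)^+=\frac12\E|1-\gamma\bar W_i|\le\frac12\sqrt{\frac\gamma s}=\delta^2 .
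\]
The coordinatewise minimum of $Z$ and $\bar u$ is feasible for \eqref{eq:cap}, and $\E[r\cdot\bar u]=V^-/\gamma$. The shortfall $D=r\cdot(\bar u-u')$ therefore satisfies
\[
 \E D\le\E\sum_ir_i(\bar u_i-Z_i)^+\le\delta^2\,\frac{V^-}\gamma .
\]
Since $u'\le\bar u$, the products with $u'_i<(1-\delta)\bar u_i$ contribute at most $D/\delta$ to $r\cdot\bar u$. Truncating at $t=(1-\delta)/(s\gamma)$ gives
\[
 \E B(u')\ge(1-\delta)\,\E\Bigl[r\cdot\bar u-\frac D\delta\Bigr]\ge(1-\delta)^2\,\frac{V^-}\gamma .
\]
Finally, $(1-\delta)^{-2}\le1+6\delta$ for $\delta\in[0,1/2]$, so $\gamma(1-\delta)^{-2}\le\gamma+3$.
\end{proof}

The map $\xi$ appears only in the analysis. Algorithm~\ref{alg:main} never computes it.

\begin{algorithm}[H]
\small
\caption{Approximation for personalized BMS}\label{alg:main}
\begin{algorithmic}[1]
\Require Regular segments with $\beta$-approximate oracles, a gap bound $\gamma$, and $r,\alpha,\varepsilon$
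\Ensure A balanced policy that obeys every display rule
\For{$\tau\in\mathcal T$}
 \State Obtain $(x,y)$ from Lemma~\ref{lem:solve}(a). If $x=0$, skip this $\tau$.
 \State Sample and compute $u$ as in Lemma~\ref{lem:plain}.
 \State Sample and compute $u'$ as in Lemma~\ref{lem:over}.
 \State Record the best truncations of $x$, $u$, and $u'$.
\EndFor
\State Let $\hat x$ be the recorded vector with the largest revenue.
\State \Return a policy with sales exactly $\hat x/\beta$, obtained from Lemma~\ref{lem:down}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The vector $\hat x/\beta$ is balanced and is dominated by the sales of a known policy. Lemma~\ref{lem:down} implements it exactly with at most $n+m$ pairs. The grid has polynomially many points, each of polynomial encoding length.

At the grid point of Lemma~\ref{lem:grid}, we have $V\ge\OPT/((1+\varepsilon)\beta)$. Since $1+\ln s\le3+5\ln\gamma$, Lemmas~\ref{lem:plain} and~\ref{lem:over} give
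\[
 V\le\min\{\rho_0(\gamma),\ \gamma+5\ln\gamma+6\}\ \E[r\cdot\hat x].
\]
The final division by $\beta$ yields the stated factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Both kinds of segment have gap at most two by Proposition~\ref{prop:gaps}. Both have exact polynomial-time oracles: parametric search with the matroid greedy algorithm for MNL~\cite{Megiddo}, and linear programming for Markov chains~\cite{BGG,FT}. Finally, $\rho_0(2)<5.36$.
\end{proof}

\section{Unbounded gaps rule out constant factors}\label{sec:hard}

We first build a market in which, for an unsatisfiable formula, small active sets behave like independent samples. We then combine many such markets, and finally supply the gadgets that the construction needs.

\subsection{A market from label cover}

We use the following consequence of the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}; see~\cite{Feige} for the regular form. For every $\kappa>0$, there are finite sets $\Sigma$ of labels and $C$ of colors, and a polynomial-time reduction from 3SAT with these properties. It outputs a biregular bipartite graph on $U\cup\Omega$, with a map $\pi_{u\omega}:\Sigma\to C$ on each edge. An assignment of labels to $U$ and colors to $\Omega$ satisfies the edge $u\omega$ if $\pi_{u\omega}$ sends the label of $u$ to the color of $\omega$. If the formula is satisfiable, some assignment satisfies all edges. Otherwise every assignment satisfies at most a $\kappa$ fraction.

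A \emph{gadget} for a rule $\F$ on $E$ is a finitely supported rational distribution $\mathcal D$ over $k$-tuples of pairs $(e_p,w_p)\in E\times\mathbb Q_+$, $p\in[k]$, such that
\begin{itemize}[nosep]
\item in every tuple, $\sum_pw_p=1$, and the pairs of positive weight have distinct elements that form a set in $\F$;
\item all $k$ positions have the same marginal distribution $\nu$.
\end{itemize}
Draw $h$ pairs independently from $\nu$. Let $G(h)$ be the expected maximum weight of a subcollection whose elements are distinct and form a set in $\F$. A \emph{majorant} of the gadget is a concave nondecreasing function $\widehat G$ on $[0,\infty)$ with $G(h)\le\widehat G(h/k)$ for all integers $h\ge0$.

\begin{lemma}[One market]\label{lem:block}
Fix a gadget for $\F$ with majorant $\widehat G$, a rational $\eta>0$, and numbers $s\ge1$ and $\varepsilon>0$. Put $\Lambda=(1+\eta)/\eta$. There are a constant $d$ and a polynomial-time reduction from 3SAT that outputs an integer $M$ and a market with $dM$ products, MNL segments, and rules of the form $\F^\psi$. With sales measured in units of $1/(\Lambda M)$, the following hold.
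\begin{enumerate}[label=(\alph*),nosep]
\item Every policy has total sales at most $\Lambda M$.
\item If the formula is satisfiable, some policy has exactly $M$ active products, each with sales $1$.
\item Otherwise, every policy with $aM$ active products, where $a\le s$, has total sales at most $((1+\eta)\widehat G(a)+\varepsilon)M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $J$, and then $\kappa$, so that $sk/J+k^2J^2\kappa\le\varepsilon/\Lambda$. Take the label cover instance for this $\kappa$. The products are the triples $(p,u,\sigma)\in[k]\times U\times\Sigma$. Set $M=k|U|$ and $d=|\Sigma|$.

A customer's segment is drawn as follows. Choose a uniform $\omega\in\Omega$ and independent uniform neighbors $u_1,\dots,u_k$ of $\omega$. For each color $c\in C$, independently draw a tuple $T(c)$ from $\mathcal D$. For $p\in[k]$ and $\sigma\in\Sigma$, let $(e,w)$ be the $p$th pair of $T(\pi_{u_p\omega}(\sigma))$. The product $(p,u_p,\sigma)$ receives the image $e$ under $\psi$ and the MNL weight $\eta w$. Every other product receives an arbitrary image and weight zero. The rule is $\F^\psi$. Since $k$, $C$, and $\mathcal D$ are fixed, there are polynomially many segments. By biregularity, each $u_p$ is uniform on $U$.

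Part (a) says that a customer buys with probability at most one.

For (b), take an assignment that satisfies all edges, and let $\sigma(u)$ be the label of $u$. In any segment, the products $(p,u_p,\sigma(u_p))$ all read their pairs from the same tuple. Those of positive weight can therefore be displayed together, and the $p$th is then bought with probability $\eta w_p/(1+\eta)=w_p/\Lambda$. Since $\E w_p=1/k$, each product $(p,u,\sigma(u))$ has sales $1/(\Lambda k|U|)$, which is one unit.

For (c), let $A_p(u)$ be the set of labels $\sigma$ for which $(p,u,\sigma)$ is active, and put $C_p=\pi_{u_p\omega}(A_p(u_p))$. Then
\begin{equation}\label{eq:lists}
 \E\sum_p|A_p(u_p)|=ak .
\end{equation}
Call $(\omega,u_1,\dots,u_k)$ \emph{good} if the sets $C_1,\dots,C_k$ are pairwise disjoint.

By \eqref{eq:lists}, some $A_p(u_p)$ has more than $J$ labels with probability at most $sk/J$. Now fix $p\ne p'$. Label each $u$ with a uniform member of $A_p(u)$. Color each $\omega$ by choosing a uniform neighbor $u'$ and applying $\pi_{u'\omega}$ to a uniform member of $A_{p'}(u')$. Make arbitrary choices when a set is empty. The expected fraction of satisfied edges is at least
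\[
 J^{-2}\Pr\bigl[C_p\cap C_{p'}\ne\emptyset,\ |A_p(u_p)|\le J,\ |A_{p'}(u_{p'})|\le J\bigr],
\]
and it is at most $\kappa$. By a union bound, the probability of not being good is at most $sk/J+k^2J^2\kappa\le\varepsilon/\Lambda$.

Condition on a good choice. The $p$th pairs of $T(c)$, over all $p\in[k]$ and $c\in C_p$, come from different tuples. They are therefore independent draws from $\nu$. Active products with the same position and color are variants with the same weight. A displayed product of positive weight is necessarily active, and the purchase probability of a display is at most its total MNL weight. The conditional purchase probability is thus at most
\[
 \eta\,G\Bigl(\sum_p|C_p|\Bigr)\le\eta\,\widehat G\Bigl(\frac1k\sum_p|A_p(u_p)|\Bigr).
\]
By \eqref{eq:lists} and Jensen's inequality, the overall purchase probability is at most $\eta\widehat G(a)+\varepsilon/\Lambda$. Multiplying by $\Lambda M$ proves (c).
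\end{proof}

\subsection{Separating the sales levels}

Lemma~\ref{lem:block}(c) does not cover active sets larger than $sM$. The balance constraint lets us remove this limitation.

\begin{lemma}[Disjoint windows]\label{lem:windows}
Let $\cC$ be closed under variants, and let $\delta>0$. Suppose that, for every $s\ge1$, some rule in $\cC$ has a gadget with a majorant satisfying $\widehat G(s)\le\delta$. Then, for every fixed rational $\alpha\in(0,1]$ and every $\rho<1/\delta$, it is NP-hard to approximate personalized BMS within $\rho$ for MNL segments, rules from $\cC$, and unit revenues.
\end{lemma}

\begin{proof}
Choose $\eta$ and $\varepsilon$ so that $\delta'=(1+\eta)\delta+\varepsilon<1/\rho$. Put $\Lambda=(1+\eta)/\eta$, and choose an integer $L$ with $\delta'+\Lambda/L<1/\rho$.

We build $L$ markets from the same formula. Start with $s_1=1$. Given $s_\ell$, apply Lemma~\ref{lem:block} with $s=s_\ell$ to a gadget with $\widehat G(s_\ell)\le\delta$. Let $d_\ell$ be the resulting constant, and put
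\[
 s_{\ell+1}=\max\Bigl\{s_\ell,\ \frac{\Lambda d_\ell}{\alpha\delta'}\Bigr\}.
\]
None of these numbers depends on the formula. By construction, the open \emph{windows}
\[
 I_\ell=\Bigl(\frac{\alpha\delta'}{d_\ell},\ \frac\Lambda{s_\ell}\Bigr)\qquad(\ell\in[L])
\]
are pairwise disjoint. Replacing a label cover instance by disjoint copies preserves its value. As $L$ is constant, we may therefore assume at polynomial cost that all markets have the same $M$.

Place the markets on disjoint sets of products, and give each a $1/L$ share of the customers. A segment gives weight zero to the products of the other markets. All markets now have the same unit of sales, and we give every product revenue one.

If the formula is satisfiable, $LM$ products can each have sales $1$. This policy is balanced and earns $LM$.

Otherwise, take a balanced policy with smallest positive sales $t$, so that all active products have sales in $[t,t/\alpha]$. Consider a market $\ell$ with $t\notin I_\ell$. If $t\ge\Lambda/s_\ell$, then Lemma~\ref{lem:block}(a) allows it at most $\Lambda M/t\le s_\ell M$ active products, and part (c) bounds its sales by $\delta'M$. If $t\le\alpha\delta'/d_\ell$, its $d_\ell M$ products together sell at most $d_\ell Mt/\alpha\le\delta'M$. At most one market has $t\in I_\ell$, and it sells at most $\Lambda M$. The revenue is therefore at most $(\delta'+\Lambda/L)LM<LM/\rho$.
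\end{proof}

\subsection{Gadgets and the main theorems}

A witness to a large correlation gap may draw its value from feasible sets of very different weights, whereas all tuples of a gadget have the same weight. We normalize each set and compensate by sampling heavy sets more often.

\begin{lemma}[From a gap to a gadget]\label{lem:gadget}
If $\gamma(\F)>\Gamma\ge1$, then $\F$ has a gadget with majorant $\widehat G(a)=4(1+a)/\Gamma$.
\end{lemma}

\begin{proof}
Let $E$ be the ground set and $k=|E|$. There are $z\in P(\F)$ and $w\ge0$ with $w\cdot z=1$ and $\E f_w(R(z))<1/\Gamma$. By continuity, we may take them rational. Write $z=\sum_Sp_S\one_S$ for a rational distribution $p$ on $\F$, and put
\[
 \lambda=\sum_{S:\,w(S)\ge1/2}p_Sw(S)\ge\frac12 .
\]
Draw a set $S$ with $w(S)\ge1/2$ with probability $p_Sw(S)/\lambda$. List the $k$ pairs
\[
 \Bigl(e,\ \frac{w_e\one[e\in S]}{w(S)}\Bigr)\qquad(e\in E)
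\]
in uniformly random order. This is a gadget. A draw from its marginal $\nu$ is generated by such a set $S$ and an independent uniform $e\in E$.

Take $X$ independent draws $(S,e)$, where $X$ is Poisson with mean $k$. Mark each draw that has $e\in S$ independently with probability $1/(2w(S))\le1$. The numbers of marked draws of the different elements are independent Poisson variables. For element $e$, the mean is at most $z_e/(2\lambda)\le z_e$. The set $R$ of marked elements is thus stochastically dominated by $R(z)$.

Fix a maximum-weight feasible subcollection of the draws before marking. Its marked members form a feasible subset of $R$. A member with $e\in S$ contributes $w_e/(2w(S))$ to the expected $w$-weight of this subset, which is half of its gadget weight. Hence
\[
 \E G(X)\le2\,\E f_w(R)\le\frac2\Gamma .
\]

The function $G$ is nondecreasing. Restricting an optimal subcollection to a random subset of the draws shows that $G(h)/h$ is nonincreasing. Since $\E(k-X)^+=\frac12\E|X-k|\le\sqrt k/2$,
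\[
 \E G(X)\ge G(k)\,\E\min\{1,X/k\}\ge\frac{G(k)}2 .
\]
Therefore $G(h)\le(1+h/k)\,G(k)\le4(1+h/k)/\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\emph{Sufficiency.} Suppose that maximum-weight feasible sets can be approximated within $\beta$. If that algorithm is randomized, repetition makes it succeed with overwhelming probability after $\beta$ is doubled; a failure affects only revenue. We build an assortment oracle, using the notation of Proposition~\ref{prop:gaps}.

Let $f^\star=f_\mu(N)$, and let $t_0$ be the best singleton revenue, so that $t_0\le f^\star\le nt_0$. For each $t=2^ht_0$ with $0\le h\le\log_2n$, approximate the maximum-weight feasible set for the weights $w_i(t)$, and discard its members of weight zero. If $t\le f^\star/\beta$, then $g(t,N)\ge g(f^\star,N)=f^\star\ge\beta t$. The set found then has weight at least $t$, and hence revenue at least $t$. The best of these sets and the best singleton give a $2\beta$-approximate oracle. Now apply Proposition~\ref{prop:gaps}(b) and Theorem~\ref{thm:alg}.

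\emph{Necessity of (i).} Given $\F\in\cC$ and weights $w\ge0$, create one segment with rule $\F$. Set $v_i=1/n$ and $r_i=w_i$ if $w_i>0$, and set $v_i=0$ and $r_i=1$ otherwise. Every single display $S$ is balanced and earns between $w(S)/(2n)$ and $w(S)/n$. The heaviest display of a $\rho$-approximate policy is therefore a $2\rho$-approximate feasible set.

\emph{Necessity of (ii).} If the gaps are unbounded, Lemma~\ref{lem:gadget} verifies the hypothesis of Lemma~\ref{lem:windows} for every $\delta>0$. Every constant factor is then NP-hard with unit revenues. A randomized $\rho$-approximation earns at least $\OPT/(2\rho)$ with constant probability, so it would imply $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
For fixed $K$, enumeration gives an exact oracle. The upper bounds follow from Proposition~\ref{prop:gaps}(a) and Theorem~\ref{thm:alg}.

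For hardness, let $E$ consist of $Y$ disjoint collections of $K$ elements, and let $\F$ contain the subsets of each collection. The gadget lists a uniformly random collection in random order, with all weights $1/K$. Among $h$ independent draws, the maximum feasible weight is at most $1$, and it is at most $1/K$ unless two draws fall in the same collection. Thus
\[
 G(h)\le\frac1K+\min\Bigl\{1,\frac{h^2}Y\Bigr\}\le\frac1K+\frac h{\sqrt Y},
\]
and $\widehat G(a)=1/K+aK/\sqrt Y$ is a majorant. Taking $Y$ large for each $s$, we can apply Lemma~\ref{lem:windows} with any $\delta>1/K$.
\end{proof}

These are the collection rules mentioned in the introduction. Taking $z_e=1/Y$ and unit weights in \eqref{eq:gap} shows that their gap is at least $K/(1+K^3/Y)$, which is unbounded over $K$ and $Y$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Let $\F$ consist of the empty set and one singleton. Then every $\F^\psi$ is the cardinality limit $K=1$. The gadget gives weight one to a uniformly random position among $k$, and $\widehat G(a)=1-(1-1/k)^{ak}$ is a majorant.

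Fix a small $\varepsilon>0$. Apply Lemma~\ref{lem:block} with $s=3$, large $k$, and sufficiently small $\eta$ and error. Write $aM$ for the number of active products in this market and $TM$ for their total sales. In the unsatisfiable case,
\[
 T\le1-e^{-a}+\varepsilon^2\qquad(a\le3).
\]
Moreover $T\le1$ for every $a$, because each display has MNL weight at most $\eta$.

Add one new product, and a new segment that considers only this product. Choose the segment's size so that the product can sell at most $1/\alpha$ units, and renormalize the arrival probabilities. Put $\lambda=1/(e-1)$. Give the new product revenue $\alpha\lambda$ and every other product revenue $(1-\lambda)/M$. Replacing $\lambda$ by a close rational changes the bounds below arbitrarily little.

In the satisfiable case, the new product sells $1/\alpha$ and $M$ others sell $1$ each. This is balanced and earns $1$.

In the unsatisfiable case with $a>0$, some active product sells at most $T/a$, so balance limits the new product to $T/(a\alpha)$. The revenue is at most $\lambda\min\{1,T/a\}+(1-\lambda)T$. For $a\le\varepsilon$, including $a=0$, the revenue is at most $\lambda+2\varepsilon$. For $a>3$, it is at most $1-2\lambda/3$. Both bounds are below $1-1/e$. For $\varepsilon<a\le3$, it is at most
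\[
 (1-e^{-a})\,\frac{1+(e-2)a}{(e-1)a}+2\varepsilon\le1-\frac1e+2\varepsilon .
\]
The last inequality holds because the convex function $a/(1-e^{-a})$ lies above its tangent at $a=1$, which is $e(1+(e-2)a)/(e-1)^2$. Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With many MNL segments and a class of rules closed under variants, balanced market share preserves constant-factor approximability exactly when the rules have bounded correlation gap, unless $\mathrm{NP}=\mathrm{RP}$. Both directions rest on the fact that (BMS) fixes ratios of sales and leaves their level free. The algorithm lowers the level to reduce variance, and the reduction makes different markets need different levels.

Two questions remain. For MNL segments with matroid rules, the best factor lies between $e/(e-1)$ and $5.4$, and we do not determine it. Also, our lower bounds use a growing number of segments, so they do not classify display rules for a single segment.

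\appendix
\section{Markov chain segments}\label{app:markov}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}(d)]
In the Markov chain model~\cite{BGG}, a customer starts at product $i$ with probability $\lambda_i$. She moves according to a substochastic matrix $\Pi$, of spectral radius less than one, until she reaches a displayed product or leaves. Put $H=(I-\Pi)^{-1}\ge0$. The probability of ever visiting $i$ is $c_i=(\lambda^{\top}H)_i/H_{ii}$.

Let $V^R$ be the optimal stopping value for the reward $\mu_i\one[i\in R]$. Then
\[
 V^R_i=\max\{\mu_i\one[i\in R],\ (\Pi V^R)_i\},\qquad f_\mu(R)=\lambda\cdot V^R,
\]
and $V^R$ is nondecreasing in $R$. Define $a^R=(I-\Pi)V^R$, so that $a^R_i=\one[i\in R]\,(\mu_i-(\Pi V^R)_i)^+$. Monotonicity of $V^R$ gives $a^R_k\le a^{R-i}_k$ for $k\ne i$. Since $V^R=Ha^R$, every $i\in R$ satisfies
\[
 \mu_i\le V^R_i\le H_{ii}a^R_i+V^{R-i}_i .
\]
Consequently,
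\[
 f_\mu(R)=\sum_i(\lambda^\top H)_i\,a^R_i\ge\sum_{i\in R}c_i\bigl(\mu_i-V_i^{R-i}\bigr).
\]
Put $\bar V=\E V^R$. The variable $V_i^{R-i}\le V^R_i$ is independent of the event $i\in R$, so $\E f_\mu(R)\ge\mu\cdot x-x\cdot\bar V$.

Finally, $\bar V\ge\Pi\bar V$ and $\bar V\ge0$. Optional stopping gives $\phi(S)\cdot\bar V\le\lambda\cdot\bar V$ for every display $S$. Hence $x\cdot\bar V\le\lambda\cdot\bar V=\E f_\mu(R)$, and the gap is at most two.
\end{proof}

\section{Solving the programs with approximate oracles}\label{app:ellipsoid}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We follow the approximate-separation method of~\cite{CV,GLS}. By Lemma~\ref{lem:down}, the condition $x^j\in Q_j$ can be written as
\[
 0\le x^j\le\theta_j\sum_Sq^j_S\phi^j(S),\qquad\sum_Sq^j_S\le1,\qquad q^j\ge0 .
\]
For either \eqref{eq:lp} or \eqref{eq:cap}, the dual has polynomially many variables. Its only exponential family of constraints is $p_j\ge\theta_j\,\mu^j\cdot\phi^j(S)$ for $S\in\F_j$, where $\mu^j\ge0$.

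Run the ellipsoid method on the dual, with binary search on the objective value. At a query point, first check the explicit constraints. Then call the oracle of each segment $j$ at $\mu^j$, obtaining a display $S$. If the stronger inequality $p_j\ge\beta\theta_j\,\mu^j\cdot\phi^j(S)$ fails, use it as a cut. If none fails, the point is feasible for the original dual. Thus every objective value below the true optimum is rejected.

The polynomially many cuts certify these rejections. Consider the dual that consists of the explicit constraints and these cuts only. Its optimum and the true optimum are rationals of polynomial encoding length. With polynomially many bits of precision in the search, the former is therefore at least the latter.

This restricted dual corresponds to the primal with only the generated displays, each with its column of sales multiplied by $\beta$. Solving that primal gives a point that satisfies all explicit constraints, has value at least the true optimum, and has its $j$th sales vector in $\beta Q_j$ with an explicit certificate. Together with Lemma~\ref{lem:down}, this proves (b). For (a), divide $y$ and all $x^j$ by $\beta$, which preserves the explicit constraints of \eqref{eq:lp}.
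\end{proof}

\end{document}
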